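# Sure screening without a marginal signal condition in ReLU network survival models with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** Marginal screening of ultrahigh-dimensional survival data assumes that every active covariate is marginally associated with the outcome. Interactions and correlation can both violate this assumption. We remove it for Gaussian covariates and survival models given by a ReLU network of any depth, with a bounded number of units and a gradient bounded in an $\ell_1$ sense. The key result is that such a network cannot hide one of its independent normal inputs: the marginal association is at least a constant times a power of the mean squared partial derivative. The exponent is not explicit and must grow with the size of the network. The proof builds on Liouville's argument that the normal distribution function is not elementary. We deduce that cumulative residual screening, iterated on least squares residuals of the $p$ covariates, retains with high probability every covariate whose total effect exceeds a constant times a power of $\log(np)/n$. It takes time linear in $p$ and needs no eigenvalue bound or heredity condition. In deep Cox and proportional odds models, censoring may depend on the covariates and on the failure time, provided that it hides a polynomially vanishing fraction of the earliest failures.

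**Keywords** Cumulative residual · Iterative screening · ReLU network · Sure screening property · Survival data

## 1 Introduction

When the number of covariates $p$ far exceeds the sample size $n$, it is common to examine them one at a time and discard those that appear unrelated to the response. Fan and Lv (2008) justified this practice for linear models, and Zhu et al. (2011) and Li et al. (2012) gave model-free versions. Methods for censored responses include those of Zhao and Li (2012), Gorst-Rasmussen and Scheike (2013) and Song et al. (2014). Zhang et al. (2018) ranked the covariates by cumulative residuals, which give a censored analogue of the statistic of Hoeffding (1948).

The sure screening theorem of Zhang et al. (2018), like most others, assumes a lower bound on the marginal utility of each active covariate. Yet an effect may be cancelled by correlated covariates, or may act only through an interaction. Zhang et al. (2018), like Zhu et al. (2011), proposed to regress the selected covariates out of the others and screen again. They supported this step by simulation only. The iteration still examines one variable at a time, so it is not evident that it can find interactions. Recent work on censored screening continues to leave these open (Chen et al. 2026).

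Positive results exist for special regression functions. Wang (2009) analysed forward regression in linear models, and Xu et al. (2016) treated convex functions. For polynomials of independent covariates, the squared response exposes the relevant variables (Andoni et al. 2014). Jiang and Liu (2014) and Shanmugam et al. (2017) also detect interactions without enumerating them. These results do not cover the rectified linear unit (ReLU) networks now used to model interactions in survival data (Katzman et al. 2018; Zhong et al. 2022). The closest results for such networks are those of Chen et al. (2021), without bias terms, and Damian et al. (2025). They recover an arbitrary relevant subspace by spectral methods, from uncensored responses and isotropic Gaussian inputs, with a sample size at least proportional to $p$.

We prove that, for Gaussian covariates and networks of bounded size and gradient, interactions cannot hide a covariate. A linear combination of the covariates has zero marginal utility only if the network is constant in the corresponding direction, and a polynomial inequality makes this quantitative. Cancellation by correlation is therefore the only obstacle, and iteration on least squares residuals overcomes it. The resulting procedure fits no network and takes time linear in $p$. If the total effects of the active covariates are bounded away from zero, it has the sure screening property whenever $\log p=o(n)$. To our knowledge, such a guarantee is new even without censoring.

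The main inequality is a statement of the "unlinking" type studied for polynomials by Kagan et al. (1973) and for convex functions by Hargé (2005), but its proof is different. The marginal risk is locally a sum of exponentials multiplied by iterated integrals of normal densities. An argument from differential algebra shows that these terms cannot cancel, and the real Nullstellensatz turns this into a lower bound.

Section 2 describes the procedure and Sect. 3 states its properties. Section 4 gives examples that mark the limits of the theory, and Sect. 5 concludes. The proofs are in the Appendix.

## 2 Screening procedures

Let $T>0$ be the failure time, $C$ the censoring time and $\mathbf Z=(Z_1,\dots,Z_p)^{\mathrm T}$ the covariate vector. We observe $n\ge2$ independent copies of $(X,\Delta,\mathbf Z)$, where $X=\min(T,C)$ and $\Delta=I(T\le C)$. With $\tau\in(0,\infty]$ denoting the end of the study, the active set is

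$$\mathcal A=\{k:\ P(T>t\mid \mathbf Z)\text{ depends on }Z_k\text{ for some }t<\tau\}.$$

Put $N(t)=\Delta I(X\le t)$. For a real random variable $U$, define the cumulative residual and the utility

$$d_U(t,z)=\operatorname{Cov}\{N(t),I(U<z)\},\qquad \|d_U\|=\sup_{t<\tau,\ z\in\mathbb R}|d_U(t,z)|.$$

The empirical utility $\|\widehat d_U\|$ is the same supremum for

$$\widehat d_U(t,z)=n^{-1}\sum_{i=1}^n\{N_i(t)-\bar N(t)\}I(U_i<z),$$

where $\bar N$ is the sample mean. Unlike Zhang et al. (2018), we use no Kaplan–Meier weights and take a supremum in place of a mean square. The utility remains invariant under increasing transformations of time and of $U$.

We run their iteration one covariate at a time, with a threshold $\lambda$.

1. Start with $S=\emptyset$.
2. For each $k\notin S$, let $\widehat U_k$ be the least squares residual of the $k$th column of the design matrix on the columns in $S$. Compute $\|\widehat d_{\widehat U_k}\|$.
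3. If the largest utility is at least $\lambda$, add a maximizing index to $S$ and return to step 2. Otherwise, or if no covariate remains, stop and set $\widehat{\mathcal A}=S$.

Each pass takes $O(n^2p)$ operations.

## 3 Theoretical properties

Call a function *$m$-piecewise affine* if it is continuous and is affine on each cell cut out by some $m$ or fewer hyperplanes. A ReLU network with $u$ hidden units has this property with $m\le u2^u$, whatever its depth, biases and number of inputs. We use three conditions.

**C1.** $\mathbf Z\sim N(\mathbf 0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is positive definite with unit diagonal. An unobserved standard normal vector $\boldsymbol\xi$, possibly empty, is independent of $\mathbf Z$.

**C2.** The function $f(\mathbf z,\boldsymbol\xi)$ is $m$-piecewise affine and $f(\mathbf 0)=0$. The essential suprema of its absolute partial derivatives sum to at most $L$.

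**C3.** For constants $B\ge1$ and $\nu\in(0,1]$, one of the following holds for all $t<\tau$.

(a) $P(T\le t\mid\mathbf Z,\boldsymbol\xi)=\Psi\{\Lambda(t)e^{f(\mathbf Z,\boldsymbol\xi)}\}$. Here $|\Psi(v)-v|\le Bv^2$, and $\Lambda$ is continuous and nondecreasing with $\Lambda(0)=0$ and $\Lambda(\tau-)\ge1/B$. Moreover,
$$P(C<T\le t)\le B\Lambda(t)^{1+\nu}.$$

(b) $H\{\min(T,\tau)\}=f(\mathbf Z,\boldsymbol\xi)$ for a strictly increasing $H$. Moreover, $C$ is independent of $(T,\mathbf Z)$ and $P(C\ge t)\ge1/B$.

None of $\boldsymbol\Sigma,f,\Psi,\Lambda,H$ is known. Condition C1 places no bound on the eigenvalues. In C2, $f(\mathbf 0)=0$ is a normalization. For a network, $L$ can be taken as the sum over input–output paths of the products of absolute weights.

Condition C3(a) includes the deep Cox model, with $\Psi(v)=1-e^{-v}$, and the deep proportional odds model, with $\Psi(v)=v/(1+v)$. It allows informative censoring. In these two models, suppose that $T$ and $C$ are independent given $(\mathbf Z,\boldsymbol\xi)$ and that $P(C<t)=O\{\Lambda(t)\}$. The censoring requirement then holds with $\nu=1/2$ by the Cauchy–Schwarz inequality, however $C$ depends on the covariates. Using the earliest failures in this way is familiar from competing risks (Heckman and Honoré 1989).

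Condition C3(b) includes transformation models with normal errors and conditional generative networks (Zhou et al. 2023). It allows crossing hazards and delayed effects.

Everything rests on the following inequality.

**Theorem 1** *For each $m$ and $L$ there are constants $K_0=K_0(m)>0$ and $c=c(m,L)>0$ with the following property. Let $(U,\mathbf W)$ be a standard normal vector of any dimension, with $U$ scalar. Let $f$ be $m$-piecewise affine and $L$-Lipschitz, with $f(\mathbf 0)=0$. Then*

$$\sup_z\left|\operatorname{Cov}\left\{e^{f(U,\mathbf W)},I(U<z)\right\}\right|\ \ge\ c\left[E\{\partial_1f(U,\mathbf W)\}^2\right]^{K_0}.$$

*In particular, if $f(U,\mathbf W)$ is independent of $U$, then $f$ does not depend on its first argument.*

To apply this to screening, define the loss from keeping only the covariates in $S$, and the total effect of $Z_k$, by

$$\mathcal L(S)=E\operatorname{Var}\{f(\mathbf Z,\boldsymbol\xi)\mid\mathbf Z_S,\boldsymbol\xi\},\qquad \mathcal E_k=\mathcal L(\{1,\dots,p\}\setminus\{k\}).$$

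The total effect counts main effects and interactions of all orders. For a linear combination $U$ of the covariates with unit variance, write $\partial_Uf=\operatorname{Cov}(\mathbf Z,U)^{\mathrm T}\nabla_{\mathbf z}f$.

**Theorem 2** *Under conditions C1–C3, there are constants $K=K(m,\nu)>0$ and $c=c(m,L,B,\nu)>0$ such that every such $U$ satisfies*

$$\|d_U\|\ge c\{E(\partial_Uf)^2\}^{K}.$$

*Furthermore, $k\in\mathcal A$ if and only if $\mathcal E_k>0$. If $\boldsymbol\Sigma=\mathbf I$, then $\|d_{Z_k}\|\ge c\,\mathcal E_k^K$. If in addition $C$ is independent of $(T,\mathbf Z)$, then $\|d_{Z_k}\|=0$ if and only if $k\notin\mathcal A$.*

For independent covariates, the marginal signal condition thus follows from the model. For correlated covariates, the iteration makes it unnecessary.

**Theorem 3** *There are universal constants $c_0,\eta>0$ with the following property. Assume conditions C1–C3, and let*

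$$\{c_0\log(np)/n\}^{1/5}\le\lambda\le1 .$$

*Then, with probability at least $1-10\exp(-\eta n\lambda^2)$,*

$$|\widehat{\mathcal A}|\le5\lambda^{-3},\qquad \mathcal L(\widehat{\mathcal A})\le c'\lambda^{\kappa},\qquad \{k:\mathcal E_k>c'\lambda^{\kappa}\}\subseteq\widehat{\mathcal A},$$

*where $\kappa=1/(2K)$ and $c'=c'(m,L,B,\nu)$. On the same event the procedure uses $O(\lambda^{-3}n^2p)$ operations.*

The smallest permitted threshold involves no unknown quantity. Use this threshold and keep $m,L,B,\nu$ fixed. Then $P(\mathcal A\subseteq\widehat{\mathcal A})\to1$ in each of two cases:

- $\log p=o(n)$ and the total effects of the active covariates are bounded away from zero;
- $\log p=O(n^{1-\gamma})$ for some $\gamma\in(0,1)$, and $\min_{k\in\mathcal A}\mathcal E_k\ge n^{-\alpha}$ with $\alpha<\gamma\kappa/5$.

A covariate that the others nearly determine has a small total effect and may be replaced by proxies. The bound on $\mathcal L(\widehat{\mathcal A})$ still holds in that case.

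## 4 Examples

*Example 1* For independent covariates, the network $f=|Z_1+Z_2|-|Z_1-Z_2|$ is a pure interaction, since $E(f\mid Z_1)=E(f\mid Z_2)=0$. By Theorem 2, both covariates have positive marginal utility. No further units can make either utility vanish while the network still depends on that covariate. By contrast, Example 4 of Zhang et al. (2018) has a linear index with $(\boldsymbol\Sigma\boldsymbol\beta)_4=0$, so that $\partial_{Z_4}f=0$. Theorem 2 shows that under C1–C3 every covariate with zero utility arises from such a vanishing directional derivative.

*Example 2* Normality, piecewise linearity and continuity cannot simply be dropped. Take a Cox model with independent covariates and completely random censoring. Let $s\ge2$ and use one of the following:

- uniform covariates on $[0,1]$ and the network $f=\operatorname{dist}(Z_1+\dots+Z_s,\mathbb Z)$;
- normal covariates and the smooth Lipschitz function $f=\cos[2\pi\{\Phi(Z_1)+\dots+\Phi(Z_s)\}]$, where $\Phi$ is the standard normal distribution function;
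- normal covariates and the step function $f=\operatorname{sign}(Z_1\cdots Z_s)$.

In each case $T$ is independent of every set of covariates that omits one of the first $s$. Hence all marginal utilities vanish.

The inequality in Theorem 1 also has no analogue for quadratic $f$. If $e^f$ is the ratio of a correlated bivariate normal density to the product of its standard normal margins, then $E(e^f\mid U)=1$.

*Example 3* The exponents must depend on $m$. For every $r$ there are $m$ and a family of networks $f_\delta(Z_1,Z_2)$ with one hidden layer that satisfy C2 with $L=2$ and behave as follows. In the Cox model with $\boldsymbol\Sigma=\mathbf I$ and completely random censoring,

$$E(\partial_1f_\delta)^2\asymp\delta^3,\qquad \|d_{Z_1}\|=O(\delta^r)\qquad(\delta\to0).$$

The construction is in the Appendix.

## 5 Conclusion

For Gaussian covariates and ReLU network models satisfying C2 and C3, iterated marginal screening retains every covariate with a sufficiently large total effect. No search over pairs or larger groups is needed.

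The proof gives no explicit exponent or constant, so it does not say how large a sample a particular study requires. We have not examined finite-sample performance. Example 3 shows that the best exponent is unbounded in $m$, and its rate of growth remains open. So does a description of the other covariate distributions for which Theorem 1 holds.

## Appendix: Theoretic proofs

Let $\phi$ be the standard normal density. Call $\omega(y)=\exp(-ay^2+by)$ a *bump* if $a>0$ and $b\in\mathbb R$. For a finite word $w$ whose letters are bumps, define entire functions by

$$I_\emptyset=1,\qquad I_{\omega w}(y)=\int_0^y\omega(s)I_w(s)\,ds .$$

Let $\mathcal V$ be their real linear span.

**Lemma 1** *If $b_1,\dots,b_r$ are distinct real numbers, $V_1,\dots,V_r\in\mathcal V$ and $\sum_ie^{b_iy}V_i(y)\equiv0$, then every $V_i\equiv0$.*

The first step of the proof is a form of Liouville's argument (see Rosenlicht 1972). The second is the independence argument of Deneufchâtel et al. (2011).

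*Proof* Let $\mathcal K$ be the field of quotients of finite sums $\sum_iP_ie^{Q_i}$, where $P_i,Q_i$ are real polynomials, $\deg Q_i\le2$ and $Q_i(0)=0$. It is closed under differentiation. Distinct $Q_i$ separate at least linearly as $y\to+\infty$, so each nonzero sum has a dominant term. Hence each nonzero element of $\mathcal K$ has the form $\rho e^Q(1+\epsilon)$. Here $\rho\ne0$ is rational, $Q$ is as above, and $\epsilon,\epsilon'$ decay exponentially as $y\to+\infty$.

First, no nontrivial real linear combination of distinct bumps is the derivative of some $G\in\mathcal K$. Suppose otherwise. Then $G'=ae^{Q_0}(1+\epsilon_0)$, with $a\ne0$, $e^{Q_0}$ a bump and $\epsilon_0$ exponentially small. Subtracting a constant, we may assume $G(+\infty)=0$.

Write $G=\rho e^Q(1+\epsilon)$. The rational function $\rho'+Q'\rho$ is nonzero, since otherwise $\rho e^Q$ would be a nonzero constant. It differs from $e^{-Q}G'$ by an exponentially small term. Comparing growth gives $Q=Q_0$ and

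$$\rho'+Q_0'\rho=a .$$

A complex pole of $\rho$ would give a pole of higher order on the left. So $\rho$ is a nonzero polynomial, and the left side has degree at least one. This is a contradiction.

Second, the $I_w$ are linearly independent over $\mathcal K$. Otherwise choose a nontrivial relation $\sum_wG_wI_w=0$ whose greatest word length $\ell$ is minimal and which, subject to this, has the fewest words of length $\ell$. Then $\ell\ge1$, and we may scale so that $G_{\omega_0v}=1$ for some word $\omega_0v$ of length $\ell$. Differentiation gives

$$\sum_w\Big(G_w'+\sum_\omega G_{\omega w}\,\omega\Big)I_w=0 .$$

This relation has fewer words of length $\ell$, so all its coefficients vanish. Thus $G_w$ is constant for every $w$ of length $\ell$, and $-G_v'=\sum_\omega G_{\omega v}\,\omega$. This contradicts the first step.

Finally, write $V_i=\sum_wc_{iw}I_w$. By the second step, $\sum_ic_{iw}e^{b_iy}\equiv0$ for each $w$. Hence all $c_{iw}$ vanish. □

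**Lemma 2** *Let $V(x)$ be the standard Gaussian measure of $\{\mathbf w:\mathbf u_j^{\mathrm T}\mathbf w\le\ell_j(x),\ j=1,\dots,m\}$ in any dimension, where the $\ell_j$ are affine. There is a rooted tree of depth at most $m$, with at most $m$ children per node, having the following property. Its nodes carry functions $V_i:\mathbb R\to[0,1]$ and affine functions $h_i$, the root carries $V$, and*

$$V_i'=\sum_{j\text{ child of }i}h_j'\,\phi(h_j)\,V_j\tag{A.1}$$

*outside a finite set whose size is bounded in terms of $m$.*

*Proof* We use induction on $m$, the case $m=0$ being trivial. Constraints with $\mathbf u_j=\mathbf 0$ multiply $V$ by an indicator $\chi(x)$, which is locally constant outside at most $m$ points. Scale the other constraints so that $|\mathbf u_j|=1$, and delete duplicates. If two of them are exact opposites, then $V\equiv0$. Otherwise their boundary hyperplanes are distinct for all but at most $m^2$ values of $x$.

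Regard the measure as a function of the right-hand sides $\ell_j$. Where the hyperplanes are distinct, conditioning on $\mathbf u_j^{\mathrm T}\mathbf w$ shows that its $j$th partial derivative is $\phi(\ell_j)$ times the Gaussian measure of

$$\{\mathbf v\perp\mathbf u_j:\ \mathbf u_k^{\mathrm T}\mathbf v\le\ell_k-(\mathbf u_k^{\mathrm T}\mathbf u_j)\ell_j,\ k\ne j\}.$$

These derivatives are continuous there. Indeed, a constraint not parallel to $\mathbf u_j$ has a null boundary, and a parallel one holds strictly or fails strictly. The chain rule gives (A.1) at the root, with $h_j=\ell_j$ and with $V_j$ equal to $\chi$ times the displayed measure. Each $V_j$ has the original form with at most $m-1$ constraints. □

**Proof of Theorem 1** Assume $L\ge1$. Constants implied by $\lesssim$ and $\gtrsim$ depend only on $(m,L)$, while $J,K_1,K_2$ depend only on $m$. It suffices to obtain a lower bound $\gtrsim\varepsilon^{K_0}$ whenever $E(\partial_1f)^2\ge\varepsilon$ and $0<\varepsilon\le\varepsilon_0$, for a small $\varepsilon_0=\varepsilon_0(m,L)\le1$. We may then take $\varepsilon=\varepsilon_0L^{-2}E(\partial_1f)^2$. Call a quantity *negligible* if it is $O(\varepsilon^j)$ for every $j$, with constants depending only on $(j,m,L)$.

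*Step 1: the marginal risk.* There are at most $2^m$ cells. On a cell $\sigma$, write $f(x,\mathbf w)=b_\sigma x+\mathbf a_\sigma^{\mathrm T}\mathbf w+g_\sigma$, where $b_\sigma^2+|\mathbf a_\sigma|^2\le L^2$. Integrating along the segment from the origin gives $|f(x,\mathbf w)|\le\max_\sigma|b_\sigma x+\mathbf a_\sigma^{\mathrm T}\mathbf w|$. Hence

$$Ee^{2|f(x,\mathbf W)|}\lesssim e^{2L|x|}.\tag{A.2}$$

Let $R(x)=Ee^{f(x,\mathbf W)}$. By completing the square, the contribution of $\sigma$ to $R(x)$ is

$$R_\sigma(x)=\exp(b_\sigma x+g_\sigma+|\mathbf a_\sigma|^2/2)\,V_\sigma(x),\qquad V_\sigma(x)=P\{(x,\mathbf W+\mathbf a_\sigma)\in\sigma\}.$$

Apply Lemma 2 to each $V_\sigma$. Call $x$ *exceptional* if that lemma excludes it, if it is a zero of a nonconstant $h_j$, or if the slice at $x$ is one of the $m$ hyperplanes. The number of exceptional points is bounded in terms of $m$. At all other points, $R=\sum_\sigma R_\sigma$ and

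$$\Gamma(x):=\sum_\sigma b_\sigma^2R_\sigma(x)=E\{(\partial_1f)^2e^f\mid U=x\}.$$

By the Cauchy–Schwarz inequality and (A.2),

$$\varepsilon^2\le E\Gamma(U)\cdot L^2Ee^{-f}\lesssim E\Gamma(U),\qquad E\Gamma(U)^2\lesssim1 .$$

The event that $|U|>\{10\log(1/\varepsilon)\}^{1/2}$, or that $U$ is within $\varepsilon^5$ of an exceptional point, has probability $\lesssim\varepsilon^5$. It therefore contributes $\lesssim\varepsilon^{5/2}$ to $E\Gamma(U)$. So there is a point $x_0$, farther than $\varepsilon^5$ from every exceptional point, with

$$|x_0|\le\{10\log(1/\varepsilon)\}^{1/2},\qquad\Gamma(x_0)\gtrsim\varepsilon^2.\tag{A.3}$$

*Step 2: an algebraic inequality.* Consider $2^m$ full $m$-ary trees of depth $m$. Let $\theta$ collect arbitrary real parameters $A_\sigma,\mu_\sigma$ for each root and $\alpha_i,\beta_i,e_i,v_i$ for each node. Define entire functions, starting from the leaves, by

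$$\omega_j(y)=\alpha_je_j\exp(-\alpha_j\beta_jy-\alpha_j^2y^2/2),\qquad
\widetilde V_i(y)=v_i+\sum_{j\text{ child of }i}\int_0^y\omega_j\widetilde V_j .$$

Put

$$F_\theta(y)=\sum_\sigma A_\sigma e^{\mu_\sigma y}\widetilde V_\sigma(y),\qquad G(\theta)=\sum_\sigma\mu_\sigma^2A_\sigma v_\sigma .$$

Each derivative $F_\theta^{(j)}(0)$ is a polynomial in $\theta$.

Suppose that these derivatives vanish for all $j\ge1$, so that $F_\theta$ is constant. Each $\omega_j$ is zero or a multiple of a bump, so $\widetilde V_\sigma\in\mathcal V$. Lemma 1 gives $\sum_{\sigma:\mu_\sigma=\mu}A_\sigma\widetilde V_\sigma\equiv0$ for each $\mu\ne0$. Evaluating at zero yields $G(\theta)=0$.

The real Nullstellensatz (Bochnak et al. 1998, Sect. 4.1) states that if a real polynomial $G$ vanishes at all real zeros of an ideal, then $G^{2k}$ plus a sum of squares of polynomials lies in that ideal for some $k\ge1$. Hence there are $k$, $J$ and polynomials $Q_j$, depending only on $m$, such that

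$$G(\theta)^{2k}\le\sum_{j=1}^JQ_j(\theta)F_\theta^{(j)}(0)\qquad\text{for all real }\theta.\tag{A.4}$$

*Step 3: choice of the parameters.* Substitute $x=x_0+\varepsilon^5y$, and define $\alpha_j,\beta_j$ by $h_j(x)=\beta_j+\alpha_jy$. Set

$$e_j=\phi(\beta_j),\quad v_i=V_i(x_0),\quad\mu_\sigma=\varepsilon^5b_\sigma,\quad A_\sigma=\exp(b_\sigma x_0+g_\sigma+|\mathbf a_\sigma|^2/2),$$

with zero parameters for absent cells and nodes. Then $\omega_j(y)=\alpha_j\phi(\beta_j+\alpha_jy)$. By (A.1), $F_\theta(y)=R(x_0+\varepsilon^5y)$ for real $|y|\le1/4$.

The choice of $x_0$ gives $|\alpha_j|\le|\beta_j|$. For complex $|y|\le1/4$ it follows that $\operatorname{Re}\{(\beta_j+\alpha_jy)^2\}\ge7\beta_j^2/16$, and so

$$|\omega_j(y)|\le|\beta_j|e^{-\beta_j^2/5}\le1.\tag{A.5}$$

Some parameters may be very large, so we make two changes to $\theta$.

First, set $A_\sigma=0$ if $\sigma$ is farther than $r_0=\{\log(1/\varepsilon)\}^{3/4}$ from the origin. Such a cell is convex, so it lies in a half-space at distance $r_0$ from the origin. For $|x-x_0|\le1$, the Cauchy–Schwarz inequality and (A.2) give

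$$R_\sigma(x)\lesssim\exp\{L|x|-(r_0-|x|)^2/4\},$$

which is negligible by (A.3). Each remaining cell has $|g_\sigma|\le2Lr_0$, and hence $A_\sigma\le1/\varepsilon$.

Second, set $\alpha_j=\beta_j=0$ whenever $|\beta_j|>1/\varepsilon$. By (A.5), the functions $\omega_j$ so removed are negligible. Induction from the leaves shows that every $\widetilde V_i$ changes negligibly and remains $\lesssim1$ in modulus on the disc $|y|\le1/4$.

The modified $\theta$ satisfies $|\theta|\lesssim1/\varepsilon$, and $G(\theta)\gtrsim\varepsilon^{12}$ by (A.3). On the disc, $|F_\theta|\lesssim1/\varepsilon$. For real $|y|\le1/4$, the difference $F_\theta(y)-R(x_0+\varepsilon^5y)$ is negligible. Now (A.4) gives

$$\max_{1\le j\le J}|F_\theta^{(j)}(0)|\gtrsim\varepsilon^{K_1}.$$

*Step 4: from a derivative to a covariance.* Let $s=\varepsilon^{K_1+2}$. All norms on polynomials of degree at most $J$ are equivalent. So the degree-$J$ Taylor polynomial of $F_\theta-F_\theta(0)$ has maximum modulus $\gtrsim s^J\varepsilon^{K_1}$ on $[-s,s]$. By Cauchy's estimate, the remainder is $\lesssim s^{J+1}/\varepsilon=s^J\varepsilon^{K_1+1}$.

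Therefore $R$ oscillates by $\gtrsim\varepsilon^{K_2}$ on $[x_0-1,x_0+1]$, where $K_2=K_1+J(K_1+2)$. At some $x_1$ in this interval, $|R(x_1)-ER(U)|\gtrsim\varepsilon^{K_2}$.

The function $\log R$ is $L$-Lipschitz, and $R\le1/\varepsilon$ on $[x_0-2,x_0+2]$ by (A.2). Hence $R-ER(U)$ keeps its sign and at least half its size on $[x_1,x_1+\varepsilon^{K_2+2}]$. On this interval $\phi\ge\varepsilon^6$, by (A.3). It follows that

$$\operatorname{Cov}\{e^f,I(U<z)\}=\int_{-\infty}^z\{R(x)-ER(U)\}\phi(x)\,dx$$

changes by $\gtrsim\varepsilon^{2K_2+8}$ across the interval. This proves the inequality with $K_0=2K_2+8$.

If $f(U,\mathbf W)$ is independent of $U$, the inequality gives $\partial_1f=0$ almost everywhere. The last assertion follows by continuity of $f$. □

**Proof of Theorem 2** Implied constants may now depend on $(m,L,B,\nu)$. Express $(\mathbf Z,\boldsymbol\xi)$ as an invertible linear image of a standard normal vector whose first coordinate is $U$. In these coordinates, $f$ is $m$-piecewise affine and its first partial derivative is $\partial_Uf$. It is $L$-Lipschitz by C2, because $|\Sigma_{jk}|\le1$. Theorem 1 gives

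$$D:=\sup_z|\operatorname{Cov}\{e^f,I(U<z)\}|\gtrsim\{E(\partial_Uf)^2\}^{K_0}.$$

We show that $D\lesssim\|d_U\|^{\nu/(1+\nu)}$, which gives the inequality with $K=K_0(1+\nu)/\nu$. Note that $\|d_U\|\le1$, and $Ee^{2f}\lesssim1$ by (A.2).

Under C3(a), take any $s\in(0,1/B)$ and choose $t<\tau$ with $\Lambda(t)=s$. Since $N(t)=I(T\le t)-I(C<T\le t)$,

$$|d_U(t,z)-s\operatorname{Cov}\{e^f,I(U<z)\}|\le Bs^2Ee^{2f}+Bs^{1+\nu}.$$

Thus $D\lesssim\|d_U\|/s+s^\nu$. Take $s=\|d_U\|^{1/(1+\nu)}/(2B)$, or let $s\to0$ if $\|d_U\|=0$.

Under C3(b), for $t<\tau$,

$$\operatorname{Cov}\{I(T\le t),I(U<z)\}=\int_{(0,t]}\frac{d_U(ds,z)}{P(C\ge s)} .$$

The function $1/P(C\ge s)$ is nondecreasing and at most $B$. It is therefore a mixture, of total mass at most $B$, of indicators of intervals. So the covariance is at most $2B\|d_U\|$ in modulus. Since $H$ is increasing, the same bound holds with $I(e^f>y)$ in place of $I(T\le t)$, taking left limits in $t$ where necessary. Integration over $y$ gives

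$$D\le2B\|d_U\|\,Y+Ee^{2f}/Y\qquad\text{for all }Y>0.$$

Hence $D\lesssim\|d_U\|^{1/2}\le\|d_U\|^{\nu/(1+\nu)}$.

Next, if $\mathcal E_k=0$, then $f$ does not depend on $z_k$, and $k\notin\mathcal A$ by C3. If $\mathcal E_k>0$, let $U$ be the standardized residual of $Z_k$ on all other covariates. Then $\partial_Uf$ is a positive multiple of $\partial_kf$, so $E(\partial_Uf)^2>0$. Apply the inequality with $C=\infty$, which is allowed in both parts of C3. It shows that $P(T\le t\mid\mathbf Z)$ is not independent of $U$ for some $t<\tau$. Since $U$ is independent of the other covariates, $k\in\mathcal A$.

If $\boldsymbol\Sigma=\mathbf I$, the Gaussian Poincaré inequality gives $\mathcal E_k\le E(\partial_kf)^2=E(\partial_{Z_k}f)^2$. If also $C$ is independent of $(T,\mathbf Z)$ and $k\notin\mathcal A$, then $E\{N(t)\mid\mathbf Z\}$ is independent of $Z_k$ for $t<\tau$. Thus $\|d_{Z_k}\|=0$. □

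**Proof of Theorem 3** For $k\notin S$, let $U_k^S$ be the standardized population residual of $Z_k$ on $\mathbf Z_S$. Put $q=\lfloor5\lambda^{-3}\rfloor$ and $\delta=\lambda/12$.

*Step 1: a counting bound.* We claim that among mutually independent linear combinations $U_1,U_2,\dots$ of the covariates, at most $q$ have utility above $\lambda/2$.

Divide $[0,\tau)$ into at most $5/\lambda$ sets on each of which $EN(t)$ varies by at most $\lambda/4$. Choose one representative time in each set. Since $N$ is monotone,

$$|d_U(t,z)-d_U(t',z)|\le|EN(t)-EN(t')|.$$

So if $\|d_{U_i}\|>\lambda/2$, then $|d_{U_i}(t,z_i)|\ge\lambda/4$ for some $z_i$ and some representative $t$. For fixed $t$, Bessel's inequality gives $\sum_id_{U_i}(t,z_i)^2\le1/16$. Each representative therefore serves at most $\lambda^{-2}$ indices, which proves the claim.

*Step 2: uniform estimation.* Consider the sets $\{N(t)=1\}$ and $\{\mathbf v^{\mathrm T}\mathbf Z<z\}$, where $\mathbf v$ has at most $q+1$ nonzero entries, together with intersections of one set of each kind. Their shatter coefficient on $n$ points is at most

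$$s_n=(n+2)p^{q+1}(n+1)^{q+2}.$$

By the Vapnik–Chervonenkis inequality (Devroye et al. 1996, Theorem 12.5), all their empirical probabilities are within $\delta$ of the true ones, except with probability $8s_ne^{-n\delta^2/32}$. On this event, the empirical and population utilities of every such $\mathbf v^{\mathrm T}\mathbf Z$ differ by at most $3\delta$.

Write $\mathbb P_n$ for the sample average. For a standard normal vector of dimension $k$, the sample second moment matrix is within $\delta$ of the identity in operator norm, except with probability $2\exp(c_1k-c_2n\delta^2)$. Here $c_1,c_2$ are universal (Vershynin 2018, Theorem 4.6.1). Apply this after whitening each set of $\min(q+1,p)$ covariates, and take a union bound. We obtain

$$|\mathbb P_n(UU')-E(UU')|\le\delta\|U\|_2\|U'\|_2\tag{A.6}$$

for all linear combinations $U,U'$ of any common set of at most $q+1$ covariates. Since $(q+2)\log(np)\le7n\lambda^2/c_0$, both events hold with probability at least $1-10\exp(-\eta n\lambda^2)$ when $c_0$ is large enough. We work on their intersection.

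Let $|S|\le q$ and $k\notin S$. The least squares residual $\widehat U_k$ is a positive multiple of $U_k^S-\zeta$, where $\zeta$ is the empirical projection of $U_k^S$ on $\mathbf Z_S$. Regarded as a fixed linear form, $\zeta$ is uncorrelated with $U_k^S$. So (A.6) gives

$$(1-\delta)\|\zeta\|_2^2\le\mathbb P_n\zeta^2=\mathbb P_n(U_k^S\zeta)\le\delta\|\zeta\|_2 .$$

The angle between $U_k^S$ and $\widehat U_k$ is thus at most $2\delta$.

For standard normal variables $U,U'$ that are jointly normal with correlation $\cos\vartheta$,

$$P\{I(U<z)\ne I(U'<z)\}\le\vartheta/\pi .$$

Indeed, the derivative of their joint distribution function in the correlation $\rho$ is their joint density (Plackett 1954), which is at most $\{2\pi(1-\rho^2)^{1/2}\}^{-1}$. Consequently

$$\Big|\|\widehat d_{\widehat U_k}\|-\|d_{U_k^S}\|\Big|\le3\delta+2\delta/\pi<\lambda/2 .\tag{A.7}$$

*Step 3: termination and loss.* Along any sequence of selections, the successive population residuals are independent. If the procedure made $q+1$ selections, all of these residuals would have utility above $\lambda/2$ by (A.7), contrary to Step 1. So it stops at a set $S=\widehat{\mathcal A}$ with $|S|\le q$, which also gives the operation count. At that point (A.7) gives $\|d_{U_k^S}\|<3\lambda/2$ for all $k\notin S$.

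Let $\boldsymbol\Sigma^S=\operatorname{Cov}(\mathbf Z\mid\mathbf Z_S)$. Its rows indexed by $S$ vanish. For $k\notin S$,

$$(\boldsymbol\Sigma^S\nabla_{\mathbf z}f)_k=(\Sigma^S_{kk})^{1/2}\,\partial_{U_k^S}f,\qquad\Sigma_{kk}^S\le1 .$$

By Theorem 2, each of these variables has $L^2$ norm at most $\{3\lambda/(2c)\}^\kappa$. The Gaussian Poincaré inequality, applied conditionally on $(\mathbf Z_S,\boldsymbol\xi)$, now gives

$$\mathcal L(S)\le E(\nabla_{\mathbf z}f^{\mathrm T}\boldsymbol\Sigma^S\nabla_{\mathbf z}f)\le\sum_{k=1}^p\|\partial_kf\|_2\,\|(\boldsymbol\Sigma^S\nabla_{\mathbf z}f)_k\|_2\le L\{3\lambda/(2c)\}^\kappa .$$

Finally, $k\notin S$ implies $\mathcal E_k\le\mathcal L(S)$. This proves the theorem with $c'=L\{3/(2c)\}^\kappa$. □

**Construction for Example 3** The idea of matching low-order Gaussian moments also underlies the hard single-index models of Damian et al. (2024). We first find distinct points $y_1,\dots,y_J$ such that the first $r$ derivatives of $g(s)=\sum_j\phi(y_j+s)$ vanish at zero.

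The functions $\phi^{(2)},\dots,\phi^{(r+1)}$ are linearly independent. So there are rational $z_1,\dots,z_r$ for which the matrix $\{\phi^{(i+1)}(z_l)\}_{i,l\le r}$ is invertible. Let $M$ be a large multiple of their denominators, and take the grid $j/M$ with $|j|\le M^2$. Poisson summation and the normal tail bound give $\sum_j\phi^{(i)}(j/M)=O(e^{-M})$ for $1\le i\le r$. By the inverse function theorem, moving the grid points $z_1,\dots,z_r$ by $O(e^{-M})$ makes all these sums zero. The points remain distinct.

For small $\delta$, define

$$f_\delta(z_1,z_2)=\sum_j(\delta-|z_2-y_j-\delta z_1|)_+ .$$

The summands have disjoint supports. After subtraction of $f_\delta(\mathbf 0)$, condition C2 holds with $m=3J$ and $L=2$. Also $E(\partial_1f_\delta)^2\asymp\delta^3$. For any measurable $\psi$ with values in $[0,1]$,

$$E\{\psi(f_\delta)\mid Z_1=x\}=\psi(0)+\int_{-\delta}^{\delta}\{\psi(\delta-|s|)-\psi(0)\}\,g(\delta x+s)\,ds .$$

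Since $|g(s)-g(0)|=O(|s|^{r+1})$ on $\mathbb R$, this differs from a constant by $O\{\delta^{r+2}(1+|x|)^{r+1}\}$, uniformly in $\psi$. Taking $\psi(f_\delta)=E\{N(t)\mid\mathbf Z\}$ gives $\|d_{Z_1}\|=O(\delta^r)$. □
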